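# THE PRICE OF STABILITY IN MULTIPLE QUANTILE REGRESSION WITH HIGH DIMENSIONAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much accuracy a sparse quantile regression fit must give up in order to be stable across quantile levels, and how this cost depends on the number $K$ of levels that are modeled jointly. An estimator is called stable if it reports a departure of a coefficient from its value at a reference level only when the departure is real. For covariates in a cube and $s$-sparse coefficients, with no beta-min condition, the minimax squared error among stable estimators is of order
$$\sigma^2+\min(\gamma,\,s\gamma^2),\qquad \sigma^2=\frac{s\log p}{n},\quad \gamma=\sigma\min(K^{-1},\sigma^{2/3}).$$
Stability can therefore have a polynomial cost when $K$ is fixed, while $(n/\log p)^{1/4}$ levels remove the cost. We also show that the minimax sup-norm error is of order $(\log p/n)^{1/2}+\sigma^2+\gamma$. The bounds match up to constants, except for a factor $(\log\log n)^{1/2}$ when $s$ is near $(n/\log p)^{1/2}$. They are attained in polynomial time by an estimator whose selected model changes no more often than the true model. Finally, we obtain asymptotic normality without a beta-min condition, up to a nearly sharp sparsity threshold that joint modeling raises from $n^{2/5}$ to $n^{1/2}$.

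*Key words and phrases:* High dimensional data, minimax rate, model selection, non-crossing, quantile regression, stability.

## 1. Introduction

Quantile regression is usually fitted at several levels, because its purpose is to show how the effect of a covariate varies over the conditional distribution (Koenker (2005)). Such a comparison is useful only if the reported variation is real. With many covariates this is hard to ensure. Separate $\ell_1$-penalized fits attain the optimal squared error $s\log p/n$ at every level (Belloni and Chernozhukov (2011)), but their coefficients and supports fluctuate from one level to the next.

Two remedies have been studied. Zheng, Peng and He (2015) and Jacobson, Ham and Sherwood (2026) select one model for a whole range of levels. Jiang, Wang and Bondell (2013) penalize differences between adjacent levels, and Park, He and Zhou (2017) develop this approach in high dimensions, with a model that may change with the level. Park, He and Zhou argue that joint modeling gives stability at little cost in accuracy, and support this numerically. They prove exact recovery when all nonzero coefficients and all nonzero adjacent differences exceed a multiple of $(s\log p/n)^{1/2}$, and they ask for a limiting distribution without such a beta-min condition.

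A beta-min condition excludes the borderline effects that cause instability. It therefore leaves two questions open. Can an estimator be both stable and optimally accurate when effects have arbitrary sizes? Is joint modeling needed for this?

We answer both questions by finding the minimax risk under a stability constraint. Write $N=n/\log p$. Apart from the iterated logarithm mentioned in the abstract, stability is free if and only if
$$s\lesssim N^{2/5}\qquad\text{or}\qquad K\gtrsim\min\{s^{1/2},(N/s)^{1/2}\}.$$
Otherwise every stable estimator is suboptimal, by a factor that can reach $N^{1/11}$. The proof rests on a second result: modeling more levels improves the optimal rate for a single coefficient at a single level.

The closest work on the latter problem concerns debiased estimators. Bradic and Kolar (2017) treat homoscedastic errors. Belloni, Chernozhukov and Kato (2019) allow heteroscedasticity, and require $s^3\log^3(pn)=o(n)$ and an approximately sparse density-weighted projection. Giessing and Wang (2023) require an approximately sparse dual solution. Sun and Xia (2025) avoid such sparsity, with a remainder of order $s^{7/6}(\log p)^{5/3}n^{-5/6}$. These three heteroscedastic methods also use linear models at neighboring levels. They allow unbounded covariates, which we do not. In our setting we reach $s(\log p)^{3/2}=o(n^{1/2})$, with one derivative of the density and no sparsity of any inverse matrix, and we find how many levels this takes.

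We use several ideas from elsewhere.

- Non-crossing on a cube bounds the $\ell_1$ norm of interquantile differences. This is due to Bondell, Reich and Wang (2010) and Szendrei, Bhattacharjee and Schaffer (2024).
- Choosing a simple function inside a confidence band follows Davies and Kovac (2001).
- Our lower bounds mix over sparse supports, as in Cai and Guo (2017).

Chakraborty, Luo and Barber (2026) study minimax risks under a different constraint, stability to perturbations of the sample.

Section 2 gives the model and defines stability. Section 3 states the minimax rates. Section 4 constructs the estimator, and Section 5 gives its selection properties. Section 6 treats inference, and Section 7 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Model and Method

We observe $n$ independent copies of $(x,y)$. The covariate takes values in a set $\mathcal X$ with
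$$\{1\}\times\{-1,1\}^{p-1}\subset\mathcal X\subset\{1\}\times[-1,1]^{p-1}.$$
The support of $x$ may be smaller than $\mathcal X$. For $K\ge2$, let $\delta=1/\{2(K-1)\}$ and $\tau_k=1/4+(k-1)\delta$, so that $1/(2K)\le\delta\le1/K$. Let $Q_x$ be the conditional quantile function. The model is
$$Q_x(\tau_k)=x^T\beta(\tau_k)\ \text{ for all }x\in\mathcal X,\qquad\|\beta(\tau_k)\|_0\le s\qquad(k=1,\dots,K).\tag{2.1}$$
Linearity is assumed only at these $K$ levels. The supports $T^{(k)}$ of $\beta(\tau_k)$ may vary with $k$, and their union need not be small.

**Definition.** An estimator $\hat\beta$ is *stable* if, under every distribution in the model, with probability at least $0.9$,
$$\beta_j(\tau_k)=\beta_j(\tau_1)\ \Longrightarrow\ \hat\beta_j(\tau_k)=\hat\beta_j(\tau_1)\qquad\text{for all }j,k.\tag{2.2}$$
It is *weakly stable* if, with probability at least $0.9$, every coefficient that is constant over all $K$ levels has a constant estimate.

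Stability implies weak stability. Under a location model, either one forces the same slopes at every level, and hence the same selected covariates. For a sequence of models $\hat T^{(k)}$ we also use the total of the adjacent set differences considered by Park, He and Zhou (2017),
$$\mathrm{DIF}(\hat T)=\sum_{k=2}^K|\hat T^{(k)}\triangle\hat T^{(k-1)}|.$$

Our method first builds a simultaneous confidence band of optimal width. It then changes a coefficient only when the band shows that the coefficient has changed.

### 2.1. Notations

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $e_j$ for the $j$th unit vector, and $\rho_\tau(t)=t(\tau-1\{t\le0\})$. Fix $\epsilon_0\in(0,1/4)$. Constants $c$ and $C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\epsilon_0$ and on the constant $\kappa$ of Section 3.

*Table 1. Quantities that appear in the rates.*

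| Symbol | Definition |
|---|---|
| $N$ | $n/\log p$ |
| $\lambda$ | $N^{-1/2}$ |
| $\sigma$ | $(s/N)^{1/2}$ |
| $\gamma$ | $\sigma(\delta\wedge\sigma^{2/3})$ |
| $\ell$ | $(\log\log N)^{1/2}$ if $N^{1/2-\epsilon_0}<s<N^{1/2+\epsilon_0}$, and $1$ otherwise |
| $r$ | $C_0(\lambda+\ell\sigma^2+\gamma)$, for a large constant $C_0\ge1$ |

## 3. Theoretical Properties

Fix $\kappa$ larger than a suitable absolute constant.

**Condition 1.** [On the conditional density] For every $x\in\mathcal X$, the conditional distribution function $F(\cdot|x)$ has a continuously differentiable density $f(\cdot|x)$ with $f\le\kappa$ and $|f'|\le\kappa$. Moreover $f\ge1/\kappa$ on $[Q_x(1/4),Q_x(3/4)]$.

**Condition 2.** [On the design] For every unit vector $v$, $E(x^Tv)^2\ge1/\kappa$ and $E\exp\{(x^Tv)^2/\kappa^2\}\le2$.

**Condition 3.** [On the dimensions] We have $s\ge4$ and $p\ge n\vee K\vee s^3$, and $\sigma$ is at most a sufficiently small constant.

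The inequality $p\ge s^3$ is used only in the lower bounds. Let $\mathcal P$ be the class of distributions satisfying (2.1) and Conditions 1 and 2.

### 3.1. Main results

Given a loss and a class of estimators, the minimax risk is the infimum of those $t$ for which some estimator in the class satisfies $\sup_{P\in\mathcal P}P(\text{loss}>t)\le0.1$. For the loss $\max_k\|\hat\beta(\tau_k)-\beta(\tau_k)\|_2^2$, let $R_{\rm all}$, $R_{\rm weak}$ and $R_{\rm stab}$ be the risks over all, weakly stable and stable estimators. Let $R_\infty$ be the risk over all estimators for the loss $\max_k\|\hat\beta(\tau_k)-\beta(\tau_k)\|_\infty$.

**Theorem 1.** *Under Condition 3, $R_{\rm all}\asymp\sigma^2$ and*
$$c\{\sigma^2+(\gamma\wedge s\gamma^2)\}\le R_{\rm stab}\le C\{\ell\sigma^2+(\gamma\wedge s\gamma^2)\}.\tag{3.1}$$
*Moreover, with $\gamma'=\sigma^{5/3}\delta^{1/3}$,*
$$c\{\sigma^2+(\gamma'\wedge s\gamma'^2)\}\le R_{\rm weak}\le R_{\rm stab}.\tag{3.2}$$

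**Theorem 2.** *Under Condition 3, $R_\infty\ge c(\lambda+\sigma^2+\gamma)$. For every $P\in\mathcal P$, the estimator $\tilde\beta$ of Section 4 satisfies, with probability at least $1-1/p$,*
$$\max_k\|\tilde\beta(\tau_k)-\beta(\tau_k)\|_\infty\le r.\tag{3.3}$$

All the lower bounds hold even if the covariates are known to be independent random signs.

To interpret Theorem 1, let $\sigma\to0$ with $\ell=1$. The extra term in (3.1) is $O(\sigma^2)$ exactly when $\gamma\lesssim\sigma^2\vee\lambda$, that is, when $\delta\wedge\sigma^{2/3}\lesssim\sigma\vee s^{-1/2}$. Hence
$$R_{\rm stab}\asymp R_{\rm all}\iff\min\Big\{\frac{s}{N^{2/5}},\ \frac{s^{1/2}\wedge(N/s)^{1/2}}{K}\Big\}=O(1).\tag{3.4}$$
The right side holds whenever $K\ge N^{1/4}$. For fixed $K$ and $s\asymp N^{5/11}$, the ratio $R_{\rm stab}/R_{\rm all}$ is of order $N^{1/11}$.

**Remark 1.** The cost does not come from the use of a reference level. By (3.2), $R_{\rm weak}\asymp R_{\rm stab}$ when $K$ is bounded and $\ell=1$. For $s\ge N^{1/2+\epsilon_0}$, weak stability is free if and only if $K\gtrsim(N/s)^{1/2}$, as in (3.4).

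**Remark 2.** The two theorems are linked by non-crossing, which bounds the sum of the total variations of all coefficients by a constant (Lemma 1). Ignoring all variation smaller than $r$ thus adds only $O(r)$ to the squared error. This is harmless when $r\asymp\sigma^2$, which is why stability can be free far beyond the range where root-$n$ inference is possible.

## 4. Implementation

The procedure uses $s$ and $\kappa$. Split the sample into four parts of size $n_0=\lfloor n/4\rfloor$. Steps 1–4 are run at each level $\tau=\tau_k\le1/2$. For $\tau>1/2$, apply them to $-y$ at level $1-\tau$ and change the sign of the result.

**Step 1. Obtain initial estimates.** On the first part, let $\bar\beta=\bar\beta(\tau)$ minimize
$$\frac1{n_0}\sum_i\rho_\tau(y_i-x_i^T\beta)+C_1\lambda\|\beta\|_1,$$
where $C_1$ is a large constant. Write $\tilde y=y-x^T\bar\beta$.

**Step 2. Estimate weights.**

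- **Step 2a** (few levels, $\delta>\sigma^{2/3}$). Set $h_0=\sigma^{2/3}$, $Z=h_0^{-1}1\{0<\tilde y\le h_0\}$ and $W(x)=1$.

- **Step 2b** (many levels, $\delta\le\sigma^{2/3}$). Set $h_0=1$ and $Z=1$. For a small constant $c_0$, put
$$\theta=1\wedge(s\lambda)^{-1},\qquad h_*=\delta\vee\sigma\vee\lambda^{1/2},\qquad\eta_1=c_0,\qquad\eta_{l+1}=\theta^2\eta_l^{3/2}.$$
Let $L$ be the first index with $\eta_L\le h_*$, and let $h_l=\delta\lceil(\eta_l\vee h_*)/\delta\rceil$. For $l=1,\dots,L$, take a fresh batch of $\lfloor2^{-l-2}n\rfloor$ observations from the second part. Let $\hat D_l$ minimize the batch average of $\varphi_{h_l}(x^TD,\tilde y)$ over $D\in\mathcal D_l$, where
$$\varphi_h(t,\tilde y)=h^{-1}1\{\tilde y>0\}(t-\tilde y/h)_+-t,$$
$$\mathcal D_1=\Big\{D:\kappa^{-1}\le e_1^TD\pm\sum_{j\ge2}|e_j^TD|\le\kappa\Big\},\qquad\mathcal D_l=\{D:\|D-\hat D_{l-1}\|_1\le\kappa^4h_{l-1}\}\quad(l\ge2).$$
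Set $W(x)=x^T\hat D_L$.

**Step 3. Compute correction directions.** Fix $j$, and let $\alpha=\lambda h_0^{1/2}$ and $Y_0=0$. Pass through the third part, setting
$$a_t=\sinh(\alpha Y_{t-1}),\qquad m^{(t)}=2\kappa^2\frac{a_t}{\|a_t\|_2},\qquad Y_t=Y_{t-1}+e_j-Z_tx_tx_t^Tm^{(t)}.$$
Here $\sinh$ acts coordinatewise, and $m^{(t)}=0$ if $a_t=0$. Let $m_j=n_0^{-1}\sum_tm^{(t)}$.

**Step 4. Debias.** On the fourth part, set
$$\tilde\beta_j(\tau)=\bar\beta_j+\frac1{n_0}\sum_i\xi_{ij},\qquad\xi_{ij}=W(x_i)\,(m_j^Tx_i)\,(\tau-1\{\tilde y_i\le0\}).$$

**Step 5. Fuse across levels.** Clip each coordinate of $\bar\beta(\tau_1)$ to $[\tilde\beta_j(\tau_1)-r,\tilde\beta_j(\tau_1)+r]$. Keep the $s$ coordinates of largest magnitude, and call the result $b$. Put
$$U_{jk}=\tilde\beta_j(\tau_k)-\tilde\beta_j(\tau_1),\qquad U^*_{jk}=U_{jk}1\{|U_{jk}|>5r\}.$$
Let $d_{j1}=0$. For $k\ge2$, let
$$d_{jk}=\begin{cases}U^*_{jk}&\text{if }|U_{jk}|\le2r\text{ or }|U_{jk}-d_{j,k-1}|>8r,\\ d_{j,k-1}&\text{otherwise.}\end{cases}$$

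**Step 6. Select the models.** Let $A_k=\{j\notin\mathrm{supp}(b):|d_{jk}|>15r\}$. For $j\in\bigcup_kA_k$, a *gap* is a maximal run of levels at which $j\notin A_k$. To fill a gap is to add $j$ at all its levels. Fill gaps to obtain sets $M_k\supset A_k$ that minimize $\mathrm{DIF}(M)$ subject to $|M_k|\le s$ for all $k$. If this is infeasible, take $M_k=A_k$. Return
$$\hat T^{(k)}=\mathrm{supp}(b)\cup M_k,\qquad\hat\beta_j(\tau_k)=(b_j+d_{jk})1\{j\in\hat T^{(k)}\}.$$

Steps 1 and 2 are linear programs. So is Step 6: filling a gap saves a fixed number of changes, and the constraint matrix is an interval matrix, hence totally unimodular. The whole procedure therefore takes polynomial time.

**Remark 3.** Step 2b estimates the reciprocal of the conditional density. It moves from wide bandwidths to narrow ones, and each stage searches only a small $\ell_1$ ball. Step 3 is the approachability strategy of Blackwell (1956) with an exponential potential (Cesa-Bianchi and Lugosi (2006)). It replaces the program of Javanmard and Montanari (2014), and approximately inverts a population matrix rather than a sample matrix. The form of Step 4 is that of Giessing and Wang (2023) and Sun and Xia (2025). Step 6 is an offline paging problem (Belady (1966)).

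## 5. Theoretical Properties (continued)

The estimator that attains (3.1) has stronger stability properties than (2.2).

**Theorem 3.** *Under Condition 3, for every $P\in\mathcal P$, the following hold together with probability at least $1-1/p$.*

*(a) Accuracy. For all $k$,*
$$\|\hat\beta(\tau_k)-\beta(\tau_k)\|_\infty\le29r,\qquad\|\hat\beta(\tau_k)-\beta(\tau_k)\|_2^2\le C\{\ell\sigma^2+(\gamma\wedge s\gamma^2)\}.$$

*(b) No spurious variation. Property (2.2) holds. Whenever $\hat\beta_j$ jumps between $\tau_{k-1}$ and $\tau_k$, there is an $l<k$ such that $\beta_j(\tau_k)-\beta_j(\tau_l)$ has the sign of the jump and magnitude greater than $r$. For each $j$, the intervals $(\tau_l,\tau_k)$ assigned to different jumps are disjoint.*

*(c) Stable selection. We have $|\hat T^{(k)}|\le2s$ for all $k$, and*
$$\mathrm{DIF}(\hat T)\le\mathrm{DIF}(T)\wedge C(s/r)^{1/2}.$$
*If $sr\ge\kappa/2$, then $\mathrm{DIF}(\hat T)=0$.*

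By (b), each estimated coefficient has no more jumps than the true one, and is monotone whenever the true one is. By (c), the selected model changes at most $Cs^{1/2}N^{1/4}$ times, however large $K$ and $\mathrm{DIF}(T)$ may be. Once $s\ge\kappa N^{1/2}/2$, a single model of size $2s$ serves all levels.

**Remark 4.** Suppose that all nonzero coefficients exceed $2r$ in magnitude and all nonzero adjacent differences exceed $4r$. By (3.3), thresholding $\tilde\beta$ at $r$ and its differences at $2r$ then recovers both patterns exactly. Park, He and Zhou (2017) require signals of order $\sigma$, under fixed-design conditions. In our setting $r=o(\sigma)$ whenever $s\to\infty$ and $\sigma\to0$.

## 6. Inference Without a Beta-Min Condition

Let $\hat v_{jk}$ be the sample variance of the $\xi_{ij}$ in Step 4 at level $\tau_k$.

**Theorem 4.** *Assume Condition 3, and let $n\to\infty$.*

*(a) If $s(\log p)^{3/2}=o(n^{1/2})$ and $s\log p=o(K^2\vee n^{2/5})$, then, uniformly over $P\in\mathcal P$, $j$ and $k$,*
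$$(n_0/\hat v_{jk})^{1/2}\{\tilde\beta_j(\tau_k)-\beta_j(\tau_k)\}\to^dN(0,1).$$

*(b) If $s\log p/\{n^{1/2}\wedge(K^2\vee n^{2/5})\}\to\infty$, then no estimator of $\beta_2(\tau_K)$ is root-$n$ consistent uniformly over $\mathcal P$.*

Up to a factor $(\log p)^{1/2}$, the threshold for $s\log p$ is thus $n^{1/2}\wedge(K^2\vee n^{2/5})$. The first $n^{1/5}$ levels do not move it, and $n^{1/4}$ levels give the full gain. This answers the question of Park, He and Zhou (2017) for our designs, with a debiased estimator in place of their post-selection estimator.

## 7. Conclusion

Stability across quantile levels does not require strong signals. It does require joint modeling once the sparsity exceeds $N^{2/5}$, and (3.4) says how many levels are needed. With that many levels, one estimator is rate-optimal at every level, reports no spurious variation, and changes its model no more often than the truth.

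The results have limits. The upper bounds use the validity of the model at the vertices of the cube, and the procedure needs $s$ and $\kappa$. Its constants are chosen for the proofs, and we have not studied it numerically. We do not know whether the factor $\ell$ is necessary. For weak stability and intermediate $K$, the two sides of (3.2) can differ.

## Supplementary Materials

Condition 3 makes $\sigma$ as small, and $N$, $n$ and $p$ as large, as we need. Condition 2 gives $\|x^Tv\|_{L^4}\le C\|v\|_2$ for all $v$.

### S1. Preliminaries

Fix a level $\tau=\tau_k$. Write $q=x^T\beta(\tau)$ and $f_0=f(q|x)$. For a positive multiple $h$ of $\delta$ with $\tau+h\le3/4$, let $D_h=\{\beta(\tau+h)-\beta(\tau)\}/h$. Let $V_j=\sum_{k\ge2}|\beta_j(\tau_k)-\beta_j(\tau_{k-1})|$.

**Lemma 1.** *On $\mathcal X$, $\kappa^{-1}\le x^TD_h\le\kappa$ and $|x^TD_h-1/f_0|\le\kappa^4h$. Also,*
$$\|D_h-D_{h'}\|_1\le\kappa^4(h\vee h'),\qquad\sum_jV_j\le\frac\kappa2,\qquad\sum_{k=2}^{K-1}\|\beta(\tau_{k+1})-2\beta(\tau_k)+\beta(\tau_{k-1})\|_1\le\kappa^4\delta.$$

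*Proof.* On $[1/4,3/4]$ we have $Q_x'=1/f(Q_x|x)\in[\kappa^{-1},\kappa]$ and $|Q_x''|\le\kappa^4$. The quantity $x^TD_h$ is the average of $Q_x'$ over $[\tau,\tau+h]$. This gives the first two claims, and also $|x^T(D_h-D_{h'})|\le\kappa^4(h\vee h')$. The first and second differences of $Q_x$ on the grid are at most $\kappa\delta$ and $\kappa^4\delta^2$ in magnitude. Now use $\max_{x\in\mathcal X}|x^Tv|=\|v\|_1$. ∎

**Lemma 2.** *Let $\mathcal D\subset\mathbb R^p$ be a fixed set of $\ell_1$ diameter at most $d$. Let $\varphi(t)=\varphi(t;x,y)$ be $G(x,y)$-Lipschitz on an interval containing all $x^TD$, $D\in\mathcal D$. Suppose that $G\le C/h$, $EG^2\le C/h$ and $n'h\ge\log p$. Let $\mathbb P_{n'}$ be the empirical law of $n'$ observations. With probability at least $1-p^{-5}$,*
$$\sup_{D,D'\in\mathcal D}|(\mathbb P_{n'}-P)\{\varphi(x^TD)-\varphi(x^TD')\}|\le Cd\Big(\frac{\log p}{n'h}\Big)^{1/2}.$$

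*Proof.* It suffices to fix $D'$. By symmetrization and the contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)), the expected supremum is at most $4d\,E\|n'^{-1}\sum_i\epsilon_iG_ix_i\|_\infty$, where the $\epsilon_i$ are random signs. Bernstein's inequality bounds this by the stated order.

For functions bounded by $B$ with variance at most $v$, Talagrand's inequality (Bousquet (2002)) bounds the supremum by twice its mean plus $C\{(vt/n')^{1/2}+Bt/n'\}$, with probability at least $1-e^{-t}$. Take $B=Cd/h$, $v=Cd^2/h$ and $t=5\log p$. ∎

The next lemma is a version of the bound of Belloni and Chernozhukov (2011).

**Lemma 3.** *With probability at least $1-p^{-5}$, $\Delta=\bar\beta-\beta(\tau)$ satisfies $\|\Delta\|_2\le C\sigma$ and $\|\Delta\|_1\le Cs\lambda$.*

*Proof.* For small $\|v\|_2$, the population excess loss at $\beta(\tau)+v$ is
$$E\int_0^{x^Tv}\{F(q+w|x)-\tau\}\,dw\ge\frac{\|v\|_2^2}{2\kappa^2}-C\|v\|_2^3\ge\frac{\|v\|_2^2}{4\kappa^2}.$$
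Let $t=13\kappa^2C_1\sigma$. By Lemma 2 with $h=1$, if $C_1$ is large, the empirical excess loss is within $C_1\sigma t$ of the population one on $\{\|v\|_1\le4s^{1/2}t\}$.

Suppose that $\|\Delta\|_2\vee\{\|\Delta\|_1/(4s^{1/2})\}>t$. Take $v$ on the segment from $0$ to $\Delta$ at which this norm equals $t$. By convexity, the penalized objective at $\beta(\tau)+v$ is at most its value at $\beta(\tau)$. Hence
$$\|v\|_2^2/(4\kappa^2)\le C_1\sigma t+C_1\lambda(2s^{1/2}\|v\|_2-\|v\|_1).$$
If $\|v\|_1=4s^{1/2}t$, the right side is negative. If $\|v\|_2=t$, then $t\le12\kappa^2C_1\sigma$. Both are contradictions. ∎

### S2. The sup-norm bound and asymptotic normality

Condition on the first part of the sample, and assume the conclusion of Lemma 3. Put $u=x^T\Delta$, so that $\|u\|_{L^4}\le C\sigma$.

**Lemma 4.** *In Step 2b, $L\le C\log\log N$, and $L\le C$ if $s\ge N^{1/2+\epsilon_0}$. We have $(2\kappa)^{-1}\le W\le2\kappa$, and with probability at least $1-p^{-4}$,*
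$$\|Wf_0-1\|_{L^2}\le C(\lambda^{1/2}+L^{1/2}\sigma+\delta).$$

*Proof. Bandwidths.* For $l\ge2$ we have $\eta_l\le(\theta/2)^{(3/2)^{l-2}}$, while $h_*\ge N^{-1/4}$. This gives the bounds on $L$, because $\theta\le N^{-\epsilon_0}$ when $s\ge N^{1/2+\epsilon_0}$.

We may assume $h_*<c_0$. The $h_l$ are nonincreasing and satisfy $h_l\ge\eta_l\vee h_*$. Also $h_l\le2\eta_l$ for $l<L$, and $h_L\le2h_*$. Thus $\sum_{l\ge1}h_l\le6c_0$. For small $c_0$, every $D$ in every $\mathcal D_l$ therefore satisfies $(2\kappa)^{-1}\le x^TD\le2\kappa$. Since $2^L\le(\log N)^C$, the size of batch $l$ times $h_l$ exceeds $\log p$.

*Stochastic error.* Let $R_l(D)=E\varphi_{h_l}(x^TD,\tilde y)$. On $[0,2\kappa]$, $\varphi_h$ has Lipschitz constant $G=1+h^{-1}1\{0<\tilde y\le2\kappa h\}$, and $EG^2\le C/h$. Apply Lemma 2 conditionally on the earlier batches. With probability at least $1-Lp^{-5}$, for all $l$,
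$$R_l(\hat D_l)\le\min_{\mathcal D_l}R_l+\varepsilon_l.$$
Here $\varepsilon_1\le C\lambda$, and for $l\ge2$,
$$\varepsilon_l\le C2^{l/2}h_{l-1}h_l^{-1/2}\lambda\le C2^{l/2}\eta_{l-1}^{1/4}\lambda/\theta.$$
The $\eta_l$ decay doubly exponentially, and $\lambda/\theta=\lambda\vee\sigma^2$. So $\sum_l\varepsilon_l\le C(\lambda+\sigma^2)$.

*Population loss.* Let $h=h_l$ and $w=x^TD_h$. The model at level $\tau+h$ gives $\int_0^wf(q+hz|x)\,dz=1$. Therefore, for $0<t\le2\kappa$,
$$\frac{\partial}{\partial t}E\{\varphi_h(t,\tilde y)\mid x\}=\int_0^tf(q+u+hz|x)\,dz-1=f_0(t-w)+O(|u|+h|t-w|).$$
Write $\|v\|^2=E\{f_0(x^Tv)^2\}$. This norm does not depend on $l$. Integrating in $t$ and applying Cauchy–Schwarz gives, for $D,D'\in\mathcal D_l$,
$$R_l(D)-R_l(D')=\tfrac12\|D-D_h\|^2-\tfrac12\|D'-D_h\|^2+O\{\|D-D'\|(\sigma+h\|D-D_h\|+h\|D'-D_h\|)\}.\tag{S.1}$$
The implied constant does not depend on $c_0$.

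*Recursion.* Let $v_l=\hat D_l-D_{h_l}$ and $v_0=0$. By Lemma 1, $D_{h_l}+v_{l-1}\in\mathcal D_l$. Apply (S.1) with $D=\hat D_l$, and with $D'$ the midpoint of $\hat D_l$ and $D_{h_l}+v_{l-1}$. The parallelogram identity gives
$$\tfrac14(\|v_l\|^2-\|v_{l-1}\|^2)+\tfrac18\|v_l-v_{l-1}\|^2\le\varepsilon_l+C\|v_l-v_{l-1}\|(\sigma+h_l\|v_l\|+h_l\|v_{l-1}\|).$$
Absorbing $\|v_l-v_{l-1}\|$ into the square on the left,
$$\|v_l\|^2-\|v_{l-1}\|^2\le4\varepsilon_l+C\sigma^2+Ch_l^2\max_i\|v_i\|^2.$$
Choose $c_0$ so small that $C\sum_{l\ge1}h_l^2\le1/2$. Summing over $l$ gives $\max_i\|v_i\|^2\le C(\lambda+L\sigma^2)$. Finally, Lemma 1 gives $\|Wf_0-1\|_{L^2}\le C(\|v_L\|+h_L)$. ∎

**Lemma 5.** *Let $H=E(Zxx^T)$. Then $\|m_j\|_2\le2\kappa^2$, and with probability at least $1-2p^{-5}$,*
$$\|e_j-Hm_j\|_\infty\le C\lambda h_0^{-1/2}.$$

*Proof.* The first claim is immediate. In both cases of Step 2 we have $0\le Z\le1/h_0$, $E(Z|x)\le\kappa$ and $\alpha\le h_0$.

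The smallest eigenvalue of $H$ is at least $1/(2\kappa^2)$. In Step 2b this follows from Condition 2. In Step 2a it follows from
$$E(Z|x)=f_0+O(|u|+h_0).\tag{S.2}$$

Let $g_t=Y_t-Y_{t-1}$, and let $E_t$ denote expectation given the observations before $t$. If $a_t\ne0$, then
$$E_t(a_t^Tg_t)=a_t^Te_j-2\kappa^2a_t^THa_t/\|a_t\|_2\le0.$$
Since $\|g_t\|_\infty\le1+Z_t|x_t^Tm^{(t)}|$, Condition 2 gives $E_t(\|g_t\|_\infty^2e^{\alpha\|g_t\|_\infty})\le C/h_0$.

Put $\Phi_t=\sum_{i=1}^p\cosh(\alpha Y_{t,i})$. The inequality
$$\cosh(a+z)\le\cosh a+z\sinh a+z^2e^{|z|}\cosh a$$
yields $E_t\Phi_t\le(1+C\lambda^2)\Phi_{t-1}$. Hence $E\Phi_{n_0}\le p^C$. By Markov's inequality, $\|Y_{n_0}\|_\infty\le C\log p/\alpha$ with probability at least $1-p^{-5}$.

The same argument applies to the martingale $\sum_t(g_t-E_tg_t)$. Its first-order term vanishes, and its increments are bounded in sup norm by $\|g_t\|_\infty+C$. The difference of the two sums is $\sum_tE_tg_t=n_0(e_j-Hm_j)$. The claim follows because $\log p/(n\alpha)=\lambda h_0^{-1/2}$. ∎

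**Proof of (3.3).** Condition on the first three parts. Since $F(q+u|x)-\tau=f_0u+O(u^2)$, the conditional bias of $\tilde\beta_j(\tau)$ is
$$(e_j-Hm_j)^T\Delta+E\big[\{E(Z|x)-Wf_0\}(m_j^Tx)u\big]+O(\sigma^2).$$
By Lemmas 3 and 5, the first term is $O(\sigma^2h_0^{-1/2})$. By Hölder's inequality, the second is at most $C\sigma\|E(Z|x)-Wf_0\|_{L^2}$ in magnitude. Using (S.2) and Lemma 4,
$$|\text{bias}|\le\begin{cases}C\sigma^{5/3}&\text{in Step 2a},\\ C(\sigma\lambda^{1/2}+L^{1/2}\sigma^2+\sigma\delta)&\text{in Step 2b}.\end{cases}\tag{S.3}$$

We have $\sigma\lambda^{1/2}\le\lambda+\sigma^2$. We also have $L^{1/2}\sigma^2\le C(\lambda+\ell\sigma^2)$, by Lemma 4 and because $\sigma^2\le N^{-\epsilon_0}\lambda$ when $s\le N^{1/2-\epsilon_0}$. So the bias is $O(\lambda+\ell\sigma^2+\gamma)$ in both cases.

The $\xi_{ij}$ are conditionally independent and sub-Gaussian. Their average is within $C\lambda$ of its mean with probability at least $1-p^{-5}$. A union bound over $j$ and $k$ shows that (3.3) and the conclusion of Lemma 3 hold at all levels with probability at least $1-1/p$. ∎

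**Proof of Theorem 4(a).** Note that
$$n^{1/2}\gamma\asymp\frac{(s\log p)^{1/2}}{K}\wedge\Big(\frac{s\log p}{n^{2/5}}\Big)^{5/6}.\tag{S.4}$$
Also $n\sigma^2\lambda=s(\log p)^{3/2}n^{-1/2}$ and $L\le C\log p$. Hence the bias in (S.3) is $o(n^{-1/2})$.

By Lemma 5, $e_j^THm_j\ge1/2$. The operator norm of $H$ is bounded, so $\|m_j\|_2\ge c$. The conditional variance of $\xi_{ij}$ is therefore at least
$$E\big[W^2(m_j^Tx)^2F(q+u|x)\{1-F(q+u|x)\}\big]\ge c-C\sigma,$$
and its fourth moment is bounded. The Berry–Esseen theorem, with Chebyshev's inequality for $\hat v_{jk}$, completes the proof. ∎

### S3. Proof of Theorem 3

Work on the event that (3.3) and the conclusion of Lemma 3 hold. Clipping moves no coordinate away from $\beta_j(\tau_1)$, and it leaves an error of at most $2r$. Keeping the $s$ largest coordinates gives a best $s$-sparse approximation in both $\ell_2$ and $\ell_\infty$. Thus
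$$\|b-\beta(\tau_1)\|_2\le C\sigma,\qquad\|b-\beta(\tau_1)\|_\infty\le4r.$$

*The fused path.* Fix $j$, and let $\theta_k=\beta_j(\tau_k)-\beta_j(\tau_1)$. Then $|U_{jk}-\theta_k|\le2r$ and $|d_{jk}-U_{jk}|\le8r$. In particular, $\theta_k=0$ implies $d_{jk}=0$.

Suppose that $d_{jk}\ne d_{j,k-1}$. Let $l$ be the previous index at which $d_j$ changed, or $l=1$ if there is none. Then $d_{j,k-1}=U^*_{jl}$ and $d_{jk}=U^*_{jk}$. There are two cases.

- If $|U_{jk}|\le2r$, then $U^*_{jl}\ne0$, so $|U_{jl}|>5r$.
- Otherwise $|U_{jk}-U^*_{jl}|>8r$, while $|U^*_{jl}-U_{jl}|\le5r$.

In both cases $|U_{jk}-U_{jl}|>3r$. Thresholding is monotone, so this difference has the sign of the jump. It is within $2r$ of $\beta_j(\tau_k)-\beta_j(\tau_l)$. This proves the jump property in (b) for $d_j$.

It follows that $d_j\equiv0$ when $V_j\le r$. Hence
$$|d_{jk}-\theta_k|\le10(r\wedge V_j).\tag{S.5}$$
So $b_j+d_{jk}$ is within $14r$ of $\beta_j(\tau_k)$, and $j\in A_k$ implies $|\beta_j(\tau_k)|>r$. In particular $A_k\subset T^{(k)}$, and Step 6 is feasible.

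*Part (a).* If $j\notin\hat T^{(k)}$, then $b_j=0$ and $|d_{jk}|\le15(r\wedge V_j)$. Together with (S.5), this gives, for all $j$,
$$|\hat\beta_j(\tau_k)-\beta_j(\tau_k)|\le|b_j-\beta_j(\tau_1)|+25(r\wedge V_j)\le29r.$$
By Lemma 1, $\sum_j(r\wedge V_j)^2\le\kappa r/2$. The error vector is also $3s$-sparse. So the squared error is at most $C\{(\sigma^2+r)\wedge sr^2\}$.

This is $O(\sigma^2)$ if $\lambda$ is the largest of the three terms in $r$. It is $O(\ell\sigma^2)$ if $\ell\sigma^2$ is the largest, and $O\{\sigma^2+(\gamma\wedge s\gamma^2)\}$ if $\gamma$ is the largest.

*Part (b).* If $\theta_k=0$, then $\hat\beta_j(\tau_k)=b_j=\hat\beta_j(\tau_1)$, which proves (2.2).

Membership of $j$ in $M_k$ changes only where $j$ enters or leaves $A_k$. At such a place $|d_j|$ crosses $15r$, and the value of smaller magnitude is replaced by zero. This does not alter the sign of the jump. So every jump of $\hat\beta_j$ is a jump of $d_j$ with the same sign.

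*Part (c).* Let $T'_k\supset A_k$ be any sets of size at most $s$. Fill exactly those gaps of $j$ throughout which $j\in T'_k$. The resulting sets lie in the $T'_k$. At an unfilled gap, $T'$ makes at least as many changes for $j$ as the resulting sets do. Therefore $\mathrm{DIF}(\hat T)\le\mathrm{DIF}(T')$. We use three choices of $T'$.

First, $T'_k=T^{(k)}$ gives $\mathrm{DIF}(\hat T)\le\mathrm{DIF}(T)$.

Second, $|\bigcup_kA_k|\le\#\{j:V_j>r\}\le\kappa/(2r)$. If $sr\ge\kappa/2$, we can take every $T'_k$ equal to this union, so $\mathrm{DIF}(\hat T)=0$.

Third, form $T'$ from those maximal runs of nonzero values of each $\beta_j$ on which $|\beta_j|$ exceeds $r$ somewhere. At most $2s$ of these runs touch $\tau_1$ or $\tau_K$. Let the others have lengths $w_1,\dots,w_I$. Along run $i$, the coefficient rises from zero to a magnitude above $r$ and returns to zero. Its absolute second differences centered in the run thus sum to at least $2r/w_i$.

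Lemma 1 gives $\sum_i1/w_i\le C\delta/r$, and sparsity gives $\sum_iw_i\le sK$. By Cauchy–Schwarz, $I^2\le Cs/r$. Hence $\mathrm{DIF}(T')\le2I+2s\le C(s/r)^{1/2}$ when $sr<\kappa/2$. ∎

Theorem 3 gives the upper bound in (3.1), and Lemma 3 gives $R_{\rm all}\le C\sigma^2$.

### S4. Lower bounds

Let $x_2,\dots,x_p$ be independent random signs, and let $\mathcal X=\{1\}\times\{-1,1\}^{p-1}$. Condition 2 holds. Put $s'=\lfloor s/4\rfloor$, and fix $J\subset\{2,\dots,p\}$ with $|J|\le s'$. For a set $A\subset\{2,\dots,p\}\setminus J$ of size $s'$, let
$$X_A=s'^{-1/2}\sum_{i\in A}x_i.$$
Write $E_X$ for the average over $X_A$ with $(x_J,y)$ held fixed. Let $\epsilon$ be a small absolute constant, and let $\sigma_1=\epsilon\sigma$. The constants $C$ in Lemmas 7 and 8 do not depend on $\epsilon$.

**Lemma 6.** *Suppose that under $P_0$ the law of $y$ given $x$ depends only on $x_J$. Let $dP_A/dP_0=\Lambda_A=\Lambda(x_J,y,X_A)$, where $E_X\Lambda_A=1$ and $\chi=E_0(\Lambda_A-1)^2\le\sigma^2/32$. Then the total variation distance between $P_0^n$ and the uniform mixture of the $P_A^n$ is at most $0.1$.*

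*Proof.* For fixed $(x_J,y)$, symmetry gives an expansion
$$\Lambda_A-1=\sum_{d\ge1}c_d\sum_{U\subset A,\,|U|=d}\ \prod_{i\in U}x_i.$$
Let $o=|A\cap B|$. Since $\binom od\le(o/s')\binom{s'}d$ for $d\ge1$, we get $E_0(\Lambda_A\Lambda_B)\le1+\chi o/s'$. This is a maximal correlation bound of the type in Dembo, Kagan and Shepp (2001).

Because $s'\ge s/8$, the second moment of the mixture likelihood ratio is at most $Ep^{o/4}$, where $o$ is hypergeometric. Convex functions of $o$ have no larger mean than under sampling with replacement (Hoeffding (1963, Theorem 4)). Therefore
$$Ep^{o/4}\le(1+2s'p^{-3/4})^{s'}\le\exp(2p^{-1/12}).$$
For large $p$, the chi-square divergence is below $0.04$, which proves the claim. ∎

We say that $P_0$ and $\{P_A\}$ are *confounded* if they belong to $\mathcal P$ and satisfy the conditions of Lemma 6.

Both constructions below use a smooth density $g\asymp(1+w^2)^{-1}$ with $|g^{(i)}|\le Cg$ for $i\le3$. Let $G$ be its distribution function. Such a density satisfies
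$$|g^{(i)}(w-v)|\le C(1+v^2)g(w)\qquad(0\le i\le3).\tag{S.6}$$

**Lemma 7.** *There are confounded $P_0$ and $\{P_A\}$ such that, for every $A$, their coefficients at $\tau_K$ differ by at least $c\sigma^2$ in coordinate $2$, and by $\sigma_1s'^{-1/2}$ in each coordinate of $A$.*

*Proof.* Take $J=\{2\}$ and $S=1+x_2/2$, and let $g$ be the Cauchy density. Under $P_A$, let $y=\sigma_1X_A+Se$, where $e\sim g$ is independent of $x$. Under $P_0$, let $(x_2,y)$ have the same law as under $P_A$, independently of the other covariates. Since $x_2$ is binary, $P_0$ has linear quantiles at all levels. All these laws belong to $\mathcal P$.

Put $v=\sigma_1X_A/S$. The conditional densities of $y/S$ are $g(w-v)$ and $E_Xg(w-v)\ge cg(w)$. By (S.6), they differ by at most $C\{|v|(1+v^2)+\sigma_1\}g(w)$. Hence $\chi\le C\sigma_1^2\le\sigma^2/32$.

By Taylor expansion,
$$E_XG(w-v)=G(w)+\frac{\sigma_1^2g'(w)}{2S^2}+O(\sigma_1^3).$$
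Since $G(1)=3/4$ and $g'(1)=-g(1)$, the upper quartile of $y$ under $P_0$ is $S+\sigma_1^2/(2S)+O(\sigma_1^3)$. So $\beta_2(\tau_K)=1/2-\sigma_1^2/3+O(\sigma_1^3)$ under $P_0$, whereas it equals $1/2$ under $P_A$. The claim for the coordinates in $A$ is immediate. ∎

The next construction uses the freedom that (2.1) leaves between adjacent levels. Let $g$ now be even, equal to $1$ on $[-0.4,0.4]$, and proportional to $w^{-2}$ for $|w|\ge1$.

**Lemma 8.** *Let $\sigma/4\le h\le\delta/4$ and $\mu=\epsilon\sigma_1h$, and suppose that $\mu|J|\le1/2$. Under $P_0$, let $y=Se$, where $S=1+\mu\sum_{i\in J}x_i$ and $e\sim g$ is independent of $x$. Fix $j\in J$ and numbers $\nu_1,\dots,\nu_K\in[0,\mu]$, of which at most $\sigma^2/h^3$ are nonzero. Then $P_0$ is confounded with laws $P_A$ under which*
$$Q_x(\tau_k)=S(\tau_k-1/2)-\nu_kx_j+\sigma_1X_A\qquad(k=1,\dots,K).\tag{S.7}$$

*Proof.* We specify the conditional distribution function of $w=y/S$. Put
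$$v=\sigma_1X_A/S,\qquad a_k=\nu_kx_j/S,\qquad t_k=\tau_k-1/2-a_k.$$
The windows $[t_k-h,t_k+h]$ are disjoint and lie in $[-0.4,0.4]$. Let $\zeta$ be smooth and supported in $(-1,1)$, with $\zeta(0)=0$ and $\zeta'(0)=1$. Define
$$G_1(t)=G(t)+\sum_ka_k\zeta'\Big(\frac{t-t_k}h\Big),\qquad\Gamma(t)=h\sum_k\zeta\Big(\frac{t-t_k}h\Big).$$
Then $G_1(t_k)=\tau_k$, so $G_1(w-v)$ has the quantiles required by (S.7). We add a term that vanishes at these quantiles and makes the $E_X$-average equal to $G$.

*The correction.* Let $B=\{|X_A|\le2\}$. Since $EX_A^2=1$ and $EX_A^4\le3$, we have $P(B)\ge3/4$ and $\bar v:=E_X(v^2\mid B)\asymp\sigma_1^2$. Define
$$\omega(w)=1_B\Big\{1-\Gamma'(w-v)-\frac v{\bar v}\Gamma(w-v)\Big\},\qquad\Omega=\frac{\omega}{E_X\omega},\qquad R(w)=G(w)-E_XG_1(w-v),$$
and
$$F_A(w)=G_1(w-v)+R(w)\Omega(w).$$

We first check that $\Omega$ is well defined. Expand $\Gamma(w-v)=\Gamma(w)-v\Gamma'(w)+O(v^2/h)$, and use $E_X(v\mid B)=0$. The two terms in $\Gamma'(w)$ cancel, which leaves $E_X\omega=P(B)+O(\sigma_1/h)$. The same expansion for derivatives gives $(E_X\omega)^{(i)}=O(\sigma_1h^{-1-i})$ for $i=1,2$. Since $\sigma_1/h\le4\epsilon$, we have $E_X\omega\ge1/2$ and
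$$|\Omega^{(i)}|\le C\,1_B\,h^{1-i}/\sigma_1\qquad(i=0,1,2).\tag{S.8}$$
By construction, $E_XF_A=G$. Also $\omega(t_k+v)=0$, so $F_A(t_k+v)=\tau_k$ for every $x$ and $k$.

*Size of the correction.* Let $\mathcal I$ be the union of the windows with $\nu_k\ne0$, and let $\pi(w)=E_X1\{w-v\in\mathcal I\}$. Then $\int\pi\le2\sigma^2/h^2$. Moreover $\pi\le Cg$. This is clear for $|w|\le1$, and follows from Chebyshev's inequality for $|w|>1$.

By (S.6) and $E_Xv=0$,
$$|R^{(i)}|\le C\sigma_1^2g+C\mu h^{-i}\pi\qquad(i=0,1,2).$$
Combining this with (S.8),
$$|(R\Omega)^{(i)}|\le C\,1_B\,h^{1-i}(\sigma_1g+\epsilon h\pi)\qquad(i=0,1,2).\tag{S.9}$$
We also have $|(G_1-G)^{(i)}|\le C\mu h^{-i}1_{\mathcal I}$.

*Membership in $\mathcal P$.* These bounds show that $F_A'$ and $F_A''$ are bounded by an absolute constant, and that $F_A$ has limits $0$ and $1$. On $B$ we have $g(w)\le Cg(w-v)$, and off $B$ the correction vanishes. So $F_A'(w)\ge g(w-v)/2$ for small $\epsilon$.

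Thus $F_A$ is a distribution function, with density at least $1/2$ between its quartiles. It satisfies (S.7), and the coefficient vectors there have at most $1+2s'\le s$ nonzero entries.

*Divergence.* The likelihood ratio is $\Lambda_A=F_A'(w)/g(w)$, and $E_X\Lambda_A=1$. By (S.6) and $\mu/h\le\sigma_1$,
$$E\int\frac{\{G_1'(w-v)-g(w)\}^2}{g(w)}\,dw\le C\sigma_1^2.$$
By (S.9) and $\pi\le Cg$,
$$\int\frac{\{(R\Omega)'\}^2}{g}\le C\sigma_1^2+C\epsilon^2h^2\int\pi\le C\epsilon^2\sigma^2.$$
Hence $\chi\le C\epsilon^2\sigma^2\le\sigma^2/32$. ∎

**Proof of the lower bound in Theorem 2, and of Theorem 4(b).** Suppose that confounded laws have parameters at distance at least $2t$. No estimator can have error below $t$ with probability at least $0.9$ under all of them. Otherwise it would give a test of $P_0^n$ against the mixture with total error at most $0.2$, contradicting Lemma 6.

Lemma 7 therefore gives $R_{\rm all}\ge c\sigma^2$ and $R_\infty\ge c\lambda$. It also gives a lower bound $c\sigma^2$ for the error in $\beta_2(\tau_K)$.

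If $\delta<\sigma$, then $\gamma\le\sigma^2$, and nothing more is needed. Otherwise apply Lemma 8 with
$$h=(\delta\wedge\sigma^{2/3})/4,\qquad\nu_K=\mu/2,\qquad\nu_k=0\quad(k<K),\tag{S.10}$$
and $J=\{2\}$. The values of $\beta_2(\tau_K)$ differ by $\mu/2\asymp\gamma$. So the minimax error for this coefficient is at least $c(\sigma^2+\gamma)$. This proves the lower bound in Theorem 2, and together with (S.4) it proves Theorem 4(b). ∎

**Proof of the lower bounds in Theorem 1.** The term $\sigma^2$ was obtained above. If $\delta<\sigma$, then $\gamma\vee\gamma'\le\sigma^2$. So assume $\delta\ge\sigma$.

For (3.1), use (S.10) with $|J|=s'\wedge\lfloor1/(2\mu)\rfloor$. The law $P_0$ is the same for all $j\in J$, and under it
$$\beta_j(\tau_K)-\beta_j(\tau_1)=\mu/2\qquad(j\in J).$$
For each $j\in J$, Lemma 8 confounds $P_0$ with laws under which $\beta_j(\tau_K)=\beta_j(\tau_1)$. Under those laws, a stable estimator has $\hat\beta_j(\tau_K)\ne\hat\beta_j(\tau_1)$ with probability at most $0.1$. Under $P_0$, this probability is therefore at most $0.2$.

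By Markov's inequality, with $P_0$-probability at least $0.6$, the two estimates are equal for at least half of the $j\in J$. For each such $j$, the squared errors at $\tau_1$ and $\tau_K$ sum to at least $\mu^2/8$. The loss is then at least
$$|J|\mu^2/32\asymp\mu\wedge s\mu^2\asymp\gamma\wedge s\gamma^2.$$

For (3.2), take instead $h=(\sigma^2\delta)^{1/3}/4$ and $\nu_k=\mu(\tau_k-\tau_1)$. Then $\sigma/4\le h\le\delta/4$ and $K\le\sigma^2/h^3$, so Lemma 8 applies. Under the confounding laws, $\beta_j$ is now constant over all $K$ levels. The same argument thus applies to weakly stable estimators, with $\mu\asymp\gamma'$. ∎
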